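# A Short Proof of Asymptotic Optimality for Two-stage Sequential Change Diagnosis via Sensor Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short, self-contained proof of the theorem of Ma, Lai and Cui that a posterior threshold rule is asymptotically optimal for Bayesian two-stage sequential change diagnosis (SCD) over a sensor array. The setting is theirs. There are finitely many mutually absolutely continuous distributions with finite Kullback-Leibler (KL) divergences, the change and propagation times are geometric, and the error penalties are positive. The delay costs tend to zero in a fixed ratio, with the second stage the cheaper one. The proof uses two estimates of the posterior probabilities, one from a single hidden history and one from a sum over polynomially many histories. One argument covers linear arrays, with known or unknown first affected sensor, and 2D lattices. It also removes the additional condition on the KL divergences that the original proof needs when the first affected sensor is unknown.**

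***Index Terms*—Asymptotic Optimality, Change Diagnosis, Hidden Markov Models, Sensor Arrays**

## I. Introduction

Sequential change diagnosis (SCD) asks an observer to announce that the distribution of a data stream has changed, and to name the new distribution among $I$ candidates. In the one-stage problem [3], [4], the two tasks end together. In the two-stage problem of Ma, Lai and Cui [2], the observer raises the alarm first and may then take cheaper samples before naming the distribution.

The same authors [1] studied the two-stage problem for a change that spreads over a sensor array, building on the detection model of Raghavan and Veeravalli [5]. Their main result [1, Prop. 2] is that a threshold rule is asymptotically optimal as the delay costs vanish. The proof first finds the almost sure limits of the log-likelihood-ratio (LLR) processes. This takes three separate estimates of nested sums: for a linear array with unknown first affected sensor, for one with known first affected sensor, and for a 2D lattice. All three use a lemma from [4], and the first and third need a restriction on the KL divergences, called Condition 1. For the passage from these limits to optimality, [1] refers to [2].

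The closest general theory is that of Dayanik and Yamazaki [6], on one-stage diagnosis for hidden Markov chains. Their general optimality result assumes convergence of the LLR processes, together with uniform integrability of the stopping times or $r$-quick convergence. These hypotheses must then be verified for the model at hand.

Compared with these works, this paper makes three contributions, all under the assumptions of Section II.

Firstly, we prove the theorem directly from two short lemmas. The first bounds the posterior probability of a single hidden history from below, which bounds the cost of every rule from below. The second bounds a fractional moment of a posterior probability from above, which bounds the expected delays of the threshold rule. We need no LLR limit theorem, no change of measure at a stopping time, and no uniform integrability argument.

Secondly, the geometry of the array plays no role in the proof. The key fact is that the set of affected sensors can grow at most $L$ times, where $L$ is the number of sensors.

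Thirdly, Condition 1 is not needed, which settles a case left open in [1, Sec. VIII]. The three LLR limits of [1] also follow from the lemmas, as instances of one formula.

The ingredients are classical. Minimizing the posterior cost along each sample path is the idea of Bickel and Yahav [7]. Fractional moments of likelihood ratios go back to Chernoff [8], and their use on sums of likelihoods is familiar from Gallager [9]. Baum and Veeravalli [10] used a bound of this type for the sample size of a sequential test. The Markov description of the spreading change comes from [5] and [1]. Our rate formula reflects the known principle that a product of triangular random matrices grows at a rate set by its diagonal [11]; see [12] for likelihood exponents of hidden Markov models. No result of these papers is used in the proofs.

Section II describes the model, and Section III states the two lemmas. Section IV gives the optimality theorem and the LLR limits. Section V treats the 2D lattice, and Section VI concludes. The proofs are in the appendices.

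## II. Problem Formulation

### A. Change Propagation Model

The change occurs at time $\lambda$, where $\mathbb P(\lambda=k)=\rho(1-\rho)^k$ for $k\ge0$. It first reaches sensor $s\in\{1,\dots,L\}$ with probability $\kappa_s$. In a linear array, it then passes outward from sensor to sensor after independent geometric delays on $\{0,1,\dots\}$, with parameter $\rho_1$ to the left and $\rho_2$ to the right. Here $\rho,\rho_1,\rho_2\in(0,1)$. A known first affected sensor is the case $\kappa_s=1$.

We use only the following properties of this process.

**Assumption 1.** *The progress of the change is a time-homogeneous Markov chain $(U_k)_{k\ge0}$ on a finite set $\mathcal U$ of stages, with transition matrix $Q$. Stage $u$ has a set $S_u$ of affected sensors. Write $n(u)=|S_u|$ and $p(u)=Q(u,u)$.*

*(i) $\mathbb P(U_0=u)>0$ for every $u$.*

*(ii) Every jump to a different stage strictly enlarges the affected set.*

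*(iii) Exactly one stage $\varnothing$ has $n(u)=0$, and exactly one stage $*$ has $n(u)=L$. Moreover, $p(\varnothing)=1-\rho$, and $0<p(u)<1$ for all $u\ne *$.*

Thus the chain jumps at most $L$ times and is eventually absorbed in $*$, where $p(*)=1$. The change time $\lambda=\min\{k:U_k\ne\varnothing\}$ has finite mean.

For the linear array, the stages are $\varnothing$ and the intervals $[l_1,l_2]$ that contain some $s$ with $\kappa_s>0$. Geometric delays are memoryless, so the affected interval is a Markov chain, and

$$p([l_1,l_2])=(1-\rho_1)^{\mathbf 1\{l_1>1\}}(1-\rho_2)^{\mathbf 1\{l_2<L\}}. \tag{1}$$

Properties (ii) and (iii) are immediate. Property (i) holds because $\lambda$ and each delay can be zero.

### B. Observation Model

Let $\mathcal I=\{1,\dots,I\}$ and $\mathcal I_0=\mathcal I\cup\{0\}$. The type $\theta\in\mathcal I$ of the change is independent of $(U_k)$, with $v_i=\mathbb P(\theta=i)>0$. We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $\theta=i$. Given $\theta$ and $(U_k)$, the observations $X_1,X_2,\dots$ are independent, and $X_k$ has density $g_{\theta,U_k}$, where

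$$g_{j,u}(x_1,\dots,x_L)=\prod_{l\in S_u}f_j(x_l)\prod_{l\notin S_u}f_0(x_l). \tag{2}$$

Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$ and $q(i,j)=\int f_i\log(f_i/f_j)$.

**Assumption 2.** *The distributions $f_0,\dots,f_I$ are distinct and mutually absolutely continuous, and $q(i,j)<\infty$ for $i\in\mathcal I$, $j\in\mathcal I_0$.*

This is [1, Assumption 1], together with the finiteness that the rates and thresholds of [1] presuppose. After discarding a null set, we may take all densities to be positive.

### C. Two-stage Multi-sensor SCD Problem

A rule $\delta=(\tau_1,\tau_2,d)$ consists of stopping times $\tau_1\le T:=\tau_1+\tau_2$ and an $\mathcal F_T$-measurable decision $d\in\mathcal I_0$. Call $\theta_k=\theta\mathbf 1\{\lambda\le k\}$ the *status* at time $k$. The Bayesian cost is

$$C(\delta)=\mathbb E\big[c_1(\tau_1-\lambda)_++c_2\tau_2+a\mathbf 1\{\tau_1<\lambda\}+b_{\theta_T,d}\big]. \tag{3}$$

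We have $b_{jj}=0$, and we take $c_1,c_2,a$ and all other $b_{jd}$ to be positive, as is implicit in [1]. A rule with $\mathbb P(T=\infty)>0$ has infinite cost. We put $c=c_2$ and let $c\to0$ with $r=c_2/c_1$ and all other parameters fixed.

## III. Posterior Probability Analysis

Let $\Pi_k^{(j)}=\mathbb P(\theta_k=j\mid\mathcal F_k)$ for $j\in\mathcal I_0$. A *history* up to time $k$ is a value $\omega=(j,u_0,\dots,u_k)$ of $Z_k=(\theta,U_0,\dots,U_k)$ whose prior probability $P(\omega)$ is positive. Put

$$\ell_\omega=\prod_{n=1}^k g_{j,u_n}(X_n),\qquad m_k=\sum_\omega P(\omega)\ell_\omega .$$

Then $m_k$ is the density of the first $k$ observations, and the posterior probability of $\omega$ is $P(\omega)\ell_\omega/m_k$. We write $\pi_k(j,u)$ for the posterior probability of the constant history $(j,u,\dots,u)$. By Assumption 1, it is positive for all $k\ge0$.

For $i,j\in\mathcal I$, define

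$$D_i(j,u)=n(u)\,q(i,j)+(L-n(u))\,q(i,0)-\log p(u). \tag{4}$$

This is the KL divergence of $g_{i,*}$ from $g_{j,u}$, plus the prior cost of remaining at $u$ for one step. Set

$$
\begin{aligned}
w(i,j)&=\min_{u\in\mathcal U}D_i(j,u),\qquad j\in\mathcal I,\\
w(i,0)&=D_i(i,\varnothing)=Lq(i,0)-\log(1-\rho),\\
w(i)&=\min_{j\in\mathcal I_0\setminus\{i\}}w(i,j).
\end{aligned}\tag{5}
$$

Note that $D_i(j,\varnothing)=w(i,0)$ for every $j$, that $w(i,i)=D_i(i,*)=0$, and that $w(i)>0$.

**Lemma 1.** *Under Assumptions 1 and 2, for all $i,j\in\mathcal I$ and $u\in\mathcal U$,*

$$\liminf_{k\to\infty}\frac1k\log\pi_k(j,u)\ge-D_i(j,u)\qquad\mathbb P_i\text{-a.s.} \tag{6}$$

*Proof.* See Appendix A. □

**Lemma 2.** *Under Assumptions 1 and 2, let $i\in\mathcal I$, $j\in\mathcal I_0\setminus\{i\}$ and $0<w<w(i,j)$. There are $t\in(0,1)$ and $M<\infty$ such that*

$$\mathbb E_i\big[(\Pi_k^{(j)})^t\big]\le Me^{-twk}\qquad\text{for all }k\ge0. \tag{7}$$

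*Proof.* See Appendix B. □

## IV. Low-complexity Rule

### A. Threshold SCD Rule

The threshold rule $\delta_T=(\tau_A,\,T_B-\tau_A,\,d_B)$ is given by

$$
\begin{aligned}
\tau_A&=\inf\{k\ge1:\Pi_k^{(0)}<1/(1+A)\},\\
T_B&=\inf\{k\ge\tau_A:\Pi_k^{(j)}>1/(1+B_j)\text{ for some }j\in\mathcal I_0\},
\end{aligned}\tag{8}
$$

where $d_B$ is an index whose threshold is exceeded at $T_B$. In [1, (10)], the second infimum is taken over $k\ge1$, and the thresholds are adjusted so that it does not precede $\tau_A$. The two definitions then agree.

We allow any thresholds such that

$$A\asymp 1/c,\qquad B_i\asymp c\quad(i\in\mathcal I),\qquad 0\le B_0=O(c), \tag{9}$$

where $\asymp$ means that the ratio stays between two positive constants. The choice in [1, (16)] is

$$A=\frac{a}{c\,(1/r-1)\sum_i v_i/w(i,0)}-2,\qquad B_i=\frac{c}{w(i)\max_j b_{ji}},$$

and the adjustment [1, (19)] multiplies each $B_i$ by a constant. These formulas give a valid $A$ only when $r<1$, and in that range both choices satisfy (9). They leave $B_0$ unspecified.

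### B. Convergence of LLR Process

The optimality proof does not use the next proposition. We include it to recover the limits in [1] and to identify (5) with the constants there.

**Proposition 1.** *Under Assumptions 1 and 2, for $i\in\mathcal I$ and $j\in\mathcal I_0$, we have $k^{-1}\log\Pi_k^{(j)}\to-w(i,j)$ $\mathbb P_i$-a.s. Hence the LLR process satisfies $k^{-1}\log(\Pi_k^{(i)}/\Pi_k^{(j)})\to w(i,j)$ $\mathbb P_i$-a.s.*

*Proof.* See Appendix C. □

For $j\in\mathcal I$, the limits in [1] are stated for a quantity $H_k^{(j)}$, which is a constant multiple of $m_k\Pi_k^{(j)}/\prod_{n\le k}g_{j,*}(X_n)$. We have

$$m_k\Pi_k^{(0)}=\mathbb P(U_0=\varnothing)(1-\rho)^k\prod_{n\le k}g_{j,\varnothing}(X_n).$$

So Proposition 1 and the strong law show that $k^{-1}\log H_k^{(j)}$ converges $\mathbb P_i$-a.s. to

$$h(j,i):=Lq(i,j)-w(i,j)=\max_{u\in\mathcal U}\big[(L-n(u))y+\log p(u)\big], \tag{10}$$

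where $y=q(i,j)-q(i,0)$.

Condition 1 of [1] says that $y\le0$ or $y\ge-\log(1-\rho)$. In (10), the stage $*$ contributes $0$, and the stage $\varnothing$ contributes $Ly+\log(1-\rho)$. Any other stage contributes at most $0$ in the first case, and at most $(L-1)y\le Ly+\log(1-\rho)$ in the second. Under Condition 1 we therefore get

$$h(j,i)=\big(Ly+\log(1-\rho)\big)_+,$$

which is [1, Prop. 1]. The role of the condition is thus to keep the partially affected stages from exceeding the two extreme stages in (10).

### C. Asymptotic Optimality

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the error penalties be positive. Fix $r\in(0,1)$, and let the thresholds satisfy (9). Then, as $c\to0$,*

$$\inf_\delta C(\delta)\sim C(\delta_T)\sim c\,|\log c|\sum_{i\in\mathcal I}v_i\left(\frac{1/r-1}{w(i,0)}+\frac1{w(i)}\right). \tag{11}$$

*In particular, $\inf_\delta C(\delta)/C(\delta_T)\to1$.*

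*Proof.* See Appendix D. □

This is [1, Prop. 2] without Condition 1, and the right side of (11) is the leading term of [1, (17)]. The following two remarks are also proved in Appendix D.

*Remark 1.* If $r\ge1$, the optimal cost is asymptotic to $c_1|\log c|\sum_iv_i/w(i)$. It is attained asymptotically by the rule $(T_B,0,d_B)$, with thresholds satisfying (9) and $B_0=0$.

*Remark 2.* The cost (3) is the one used in [1, Sec. IV]. The display [1, (1)] differs in charging no misdiagnosis penalty when $T=\lambda$. Theorem 1 holds under that convention too.

### D. Special Case: Known First Affected Sensor

Theorem 1 already includes the case $\kappa_s=1$. It remains to match (10) with the formula in [1, Prop. 3]. The weights in [1, (23)] are as follows: $\eta_l=y$ for all $l$, except that $\log(1-\rho_1)$ is added to $\eta_1$ if $s\ne1$, $\log(1-\rho_2)$ is added to $\eta_L$ if $s\ne L$, and $\eta_s$ is chosen so that $\sum_l\eta_l=Ly+\log(1-\rho)$.

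By (1), the bracket in (10) equals $\sum_{l\notin S_u}\eta_l$ for every stage $u$. Hence

$$h(j,i)=\max\Big\{\sum_{l=1}^L\eta_l,\ \ \max_{0\le e<s}\sum_{l\le e}\eta_l+\max_{s<e\le L+1}\sum_{l\ge e}\eta_l\Big\}.$$

Algorithm 1 of [1] closes a group exactly when the running sum reaches or passes its previous maximum. It therefore finds the maximizing prefix and suffix, and the last display is [1, (25)].

## V. Extension to 2D Sensor Arrays

In the lattice model of [1, Sec. VI], the $L$ sensors form a rectangular grid. The change starts at sensor $s$ with probability $\kappa_s$. It reaches the successive layers at graph distance $1,2,\dots$ from $s$ after independent geometric delays with parameter $\rho_1\in(0,1)$.

Let $R(s)$ be the largest distance from $s$. As stages, take $\varnothing$, $*$, and the pairs $(s,e)$ with $\kappa_s>0$ and $0\le e<R(s)$. The affected set of $(s,e)$ is the ball of radius $e$ around $s$, and $p((s,e))=1-\rho_1$. Memorylessness again gives the Markov property. Every jump enlarges the affected set, and zero delays make every stage possible at time $0$.

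So Assumption 1 holds, and Theorem 1 and Proposition 1 apply as they stand. Under Condition 1, the computation after (10) gives [1, Prop. 4].

## VI. Conclusion

We have derived the asymptotic optimality of the two-stage threshold rule from two estimates of the posterior probabilities. The proof covers all the array models of [1], with finite KL divergences and without Condition 1. The result is of first order and concerns fixed model parameters. We have not addressed second-order terms, or limits in which $\rho$, $\rho_1$ or $\rho_2$ tends to zero.

## Appendix A: Proof of Lemma 1

Given $Z_k=\omega$, the observations have density $\ell_\omega$. Hence

$$\mathbb E[m_k/\ell_{Z_k}]=\sum_\omega P(\omega)\int m_k=1 .$$

By Markov's inequality and the Borel-Cantelli lemma, almost surely $m_k\le k^2\ell_{Z_k}$ for all large $k$. For such $k$,

$$\pi_k(j,u)\ge\frac{v_j\,\mathbb P(U_0=u)}{k^2}\;p(u)^k\prod_{n=1}^k\frac{g_{j,u}(X_n)}{g_{\theta,U_n}(X_n)} .$$

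Condition on $\theta=i$ and on the whole trajectory $(U_n)$, which is eventually equal to $*$. All factors in the product are positive and finite. Apart from finitely many, they are i.i.d., and their logarithms have mean $-n(u)q(i,j)-(L-n(u))q(i,0)$. The strong law of large numbers gives (6). □

## Appendix B: Proof of Lemma 2

Let $\omega=(i,u_0,\dots,u_k)$ range over the histories of type $i$. Let $\omega'=(j',u'_0,\dots,u'_k)$ range over the histories whose status at time $k$ is $j$. If $j\in\mathcal I$, then $j'=j$. If $j=0$, then every $u'_n$ is $\varnothing$. In both cases, (5) gives $D_i(j',u'_n)\ge w(i,j)$ for all $n$.

We have $\Pi_k^{(j)}=\sum_{\omega'}P(\omega')\ell_{\omega'}/m_k$, and $m_k\ge P(\omega)\ell_\omega$ for each $\omega$. Since $(\sum x)^t\le\sum x^t$ for nonnegative terms and $0<t<1$,

$$
\begin{aligned}
v_i\,\mathbb E_i\big[(\Pi_k^{(j)})^t\big]&=\sum_\omega\int P(\omega)\ell_\omega\,(\Pi_k^{(j)})^t\\
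&\le\sum_{\omega,\omega'}P(\omega)^{1-t}P(\omega')^t\int\ell_\omega^{1-t}\ell_{\omega'}^t\\
&\le\sum_{\omega,\omega'}\ \prod_{n=1}^k Q(u_{n-1},u_n)^{1-t}\,Q(u'_{n-1},u'_n)^t\int g_{i,u_n}^{1-t}\,g_{j',u'_n}^t .
\end{aligned}\tag{12}
$$

By Hölder's inequality, every factor in the product is at most $1$. At all but at most $2L$ times $n$, neither history jumps, and the factor has the form

$$\beta(t)=p(u)^{1-t}p(u')^t\int g_{i,u}^{1-t}g_{j',u'}^t,\qquad\text{with }D_i(j',u')\ge w(i,j).$$

Fix $w'$ with $w<w'<w(i,j)$. We claim that $\beta(t)\le e^{-tw'}$ for all sufficiently small $t>0$.

If $u\ne*$, this holds because $\beta(t)\le p(u)^{1-t}\to p(u)<1$ as $t\to0$.

If $u=*$, then $\beta(t)=\mathbb Ee^{-tY}$, where

$$Y=\log\frac{g_{i,*}(X)}{p(u')\,g_{j',u'}(X)},\qquad X\sim g_{i,*}.$$

Here $\mathbb EY=D_i(j',u')>w'$ and $\mathbb Ee^{-Y}\le1$. By concavity in $t$,

$$1-e^{-Y}\le\frac{1-e^{-tY}}t\le Y\qquad(0<t\le1).$$

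Dominated convergence gives $(1-\beta(t))/t\to\mathbb EY$ as $t\to0$. Thus $\beta(t)\le1-tw'\le e^{-tw'}$ for small $t$, which proves the claim.

There are finitely many triples $(u,j',u')$, so one $t$ serves for all of them. Each product in (12) is then at most $e^{-tw'(k-2L)}$. A history is determined by its type, its initial stage, and the times and destinations of at most $L$ jumps. So (12) has $O((k+1)^{2L})$ terms. Since $w<w'$, this proves (7). □

## Appendix C: Proof of Proposition 1

We first show that $\limsup_k k^{-1}\log\Pi_k^{(j)}\le-w(i,j)$. This is trivial for $j=i$. For $j\ne i$ and $0<w''<w<w(i,j)$, Lemma 2 gives

$$\mathbb P_i\big(\Pi_k^{(j)}>e^{-w''k}\big)\le Me^{-t(w-w'')k}.$$

Apply the Borel-Cantelli lemma and let $w''\uparrow w(i,j)$.

For the reverse bound we use Lemma 1. If $j=0$, then $\Pi_k^{(0)}\ge\pi_k(i,\varnothing)$. If $j\in\mathcal I$, then $\Pi_k^{(j)}\ge\pi_k(j,u)$ for every $u\ne\varnothing$. To cover the stage $\varnothing$ in the minimum (5), choose $u\ne\varnothing$ with $Q(\varnothing,u)>0$. The history $(j,\varnothing,\dots,\varnothing,u)$ gives

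$$\Pi_k^{(j)}\ge\pi_k(j,\varnothing)\,\frac{Q(\varnothing,u)}{p(\varnothing)}\,\frac{g_{j,u}(X_k)}{g_{j,\varnothing}(X_k)} .$$

Given $\theta=i$ and $(U_n)$, the logarithms of the last ratio are eventually i.i.d. and integrable, so they are $o(k)$ a.s. In all cases, Lemma 1 yields $\liminf_k k^{-1}\log\Pi_k^{(j)}\ge-w(i,j)$. □

## Appendix D: Proof of Theorem 1

Consider a rule with $T<\infty$ a.s. Use $\tau_1-\lambda\le(\tau_1-\lambda)_+\le\tau_1$, and condition the two penalties on $\mathcal F_{\tau_1}$ and $\mathcal F_T$, respectively. This gives

$$C(\delta)=\mathbb E\Big[(c_1-c_2)\tau_1+a\Pi_{\tau_1}^{(0)}+c_2T+\sum_jb_{jd}\Pi_T^{(j)}\Big]+O(c). \tag{13}$$

The last term lies in $[-c_1\mathbb E\lambda,\,0]$ for every rule.

*Lower bound for all rules.* Put $V_k=\min_d\sum_jb_{jd}\Pi_k^{(j)}$. Minimizing (13) along each sample path, we get

$$\inf_\delta C(\delta)\ge\mathbb E\Big[\inf_{k\ge0}\big\{(c_1-c_2)k+a\Pi_k^{(0)}\big\}+\inf_{k\ge0}\big\{c_2k+V_k\big\}\Big]-c_1\mathbb E\lambda . \tag{14}$$

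Fix $i\in\mathcal I$. By (5), there is a pair $(j,u)$, with $j\ne i$ or $u=\varnothing$, such that $D_i(j,u)=w(i)$. The constant histories $(i,*)$ and $(j,u)$ have different statuses, so every decision is wrong for at least one of them. If $b>0$ is the smallest misdiagnosis penalty, then

$$\Pi_k^{(0)}\ge\pi_k(i,\varnothing),\qquad V_k\ge b\min\{\pi_k(i,*),\pi_k(j,u)\}. \tag{15}$$

Take $(Y_k,w_0)$ to be either $(a\Pi_k^{(0)},w(i,0))$ or $(V_k,w(i))$, and let $w>w_0$. By (15) and Lemma 1, there is $\mathbb P_i$-a.s. a random $\xi>0$ with $Y_k\ge\xi e^{-wk}$ for all $k\ge0$. For $\gamma>0$, the inequality $e^z\ge z$ with $z=\log(\xi w/\gamma)-wk$ gives

$$\gamma k+Y_k\ge\gamma k+\frac\gamma w e^z\ge\frac\gamma w\log\frac{\xi w}\gamma .$$

The right side does not depend on $k$. Letting $\gamma\to0$ and then $w\downarrow w_0$, we obtain

$$\liminf_{\gamma\to0}\frac{\inf_k\{\gamma k+Y_k\}}{\gamma|\log\gamma|}\ge\frac1{w_0}\qquad\mathbb P_i\text{-a.s.}$$

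Apply this to the two infima in (14), with $\gamma=(1/r-1)c$ and $\gamma=c$. Both are nonnegative, so Fatou's lemma under each $\mathbb P_i$ gives

$$\liminf_{c\to0}\frac{\inf_\delta C(\delta)}{c|\log c|}\ge\sum_iv_i\left(\frac{1/r-1}{w(i,0)}+\frac1{w(i)}\right). \tag{16}$$

*Upper bound for the threshold rule.* Fix $i\in\mathcal I$. By (8) and (9), there is $\varepsilon>0$ such that, for all small $c$ and all $k\ge1$,

$$\{\tau_A>k\}\subset\{\Pi_k^{(0)}\ge\varepsilon c\},\qquad\{T_B>k\}\subset\bigcup_{j\in\mathcal I_0\setminus\{i\}}\{\Pi_k^{(j)}\ge\varepsilon c\}.$$

Indeed, $T_B>k$ forces either $\tau_A>k$ or $1-\Pi_k^{(i)}\ge B_i/(1+B_i)$.

Let $j\ne i$ and $0<w<w(i,j)$, and put $k_0=\lceil|\log c|/w\rceil$, so that $e^{-wk_0}\le c$. By Markov's inequality and Lemma 2,

$$\sum_{k\ge k_0}\mathbb P_i\big(\Pi_k^{(j)}\ge\varepsilon c\big)\le\frac{M(\varepsilon c)^{-t}e^{-twk_0}}{1-e^{-tw}}\le\frac{M\varepsilon^{-t}}{1-e^{-tw}}=O(1).$$

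Any stopping time satisfies $\mathbb E_i\tau\le k_0+\sum_{k\ge k_0}\mathbb P_i(\tau>k)$. Apply this to $\tau_A$ with $w<w(i,0)$, and to $T_B$ with $w<w(i)$. Since $w$ may be arbitrarily close to these values,

$$\limsup_{c\to0}\frac{\mathbb E_i\tau_A}{|\log c|}\le\frac1{w(i,0)},\qquad\limsup_{c\to0}\frac{\mathbb E_iT_B}{|\log c|}\le\frac1{w(i)}. \tag{17}$$

In particular, $T_B<\infty$ a.s. At the two stopping times,

$$\Pi_{\tau_A}^{(0)}<\frac1{1+A},\qquad1-\Pi_{T_B}^{(d_B)}\le\max_jB_j ,$$

so both penalty terms in (13) are $O(c)$. Substituting (17) into (13) shows that $\limsup_{c\to0}C(\delta_T)/(c|\log c|)$ is at most the right side of (16). This proves (11). □

*Proof of Remark 1.* If $r\ge1$, then $c_1\tau_1+c_2\tau_2\ge c_1T$. Hence every rule costs at least $\mathbb E\inf_k\{c_1k+V_k\}-c_1\mathbb E\lambda$, and the argument for (16) gives the lower bound. For the rule $(T_B,0,d_B)$ with $B_0=0$, we have $d_B\ne0$. Both error probabilities are then at most $\max_iB_i=O(c)$. The delay cost is at most $c_1\mathbb ET_B$, and (17) gives the matching upper bound. □

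*Proof of Remark 2.* Dropping the penalty on $\{T=\lambda\}$ only lowers the cost, so the upper bound stands. For the lower bound, let $V_k$ be the least posterior misdiagnosis cost under the new convention. The constant histories in (15) have $\lambda=0$ or $\lambda>k$, so (15) still holds for $k\ge1$. If $T=0$, then $\tau_1=0$. We may therefore replace $a$ by $a/2$ in (14) and use the other half, $a\Pi_0^{(0)}/2>0$, in place of $V_0$. These changes affect only the constant $\xi$, so (16) is unchanged. □
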